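\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kreg}{\mathbb{K}^{\mathrm{reg}}_{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\EP}{\mathfrak{e}_{x}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\edge}{\mathfrak{l}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\PU}{\mathrm{PU}}

\begin{document}

\title{A Sharp Criterion for Loop Space Topology in Free-Time Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

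\begin{abstract}
Dominy and Rabitz showed that the controls joining two quantum states have the homotopy type of the loop space of the state manifold, provided that the final time is free, the fields are unconstrained, and the control Hamiltonians generate $\mathrm{su}(N)$ without the drift. We keep the free final time and the $L^{1}$ topology, but allow any number of fields with any pointwise constraint, assuming only controllability on the group. The trajectory map is a weak equivalence from the regular part of every fiber to the corresponding path space if and only if an explicit convex cone, which depends on the initial state, is the whole Lie algebra. If the initial state is stationary for an interior control value, then the equivalence holds with the singular controls included. In particular, every level set of $\Tr(\rho\mathcal{O})$ is path connected for a single field, however weak, acting on an eigenstate or a thermal state. Gates behave in the opposite way. For $N\geq3$ and almost every system with one unconstrained field, the controls producing any given gate near the identity form infinitely many connected components. Finally, every controllable system has one idle pulse which, when appended, connects any two controls with homotopic trajectories.
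\end{abstract}

\maketitle

\section{Introduction}

A quantum control problem typically has a continuum of solutions, and level set algorithms move through this continuum in search of better ones. What they can find depends on the topology of the fibers of the control$\to$state map. Building on work of Sarychev \cite{Sarychev}, Dominy and Rabitz \cite{DR} proved that, with free final time, these fibers are homotopy equivalent to the loop space $\Omega\M$ of the state manifold. They concluded that the level sets of an observable are connected, and that the highest level sets of the gate fidelity of an $N$-level system have exactly $N$ components, which they proposed to read as $N$ control mechanisms.

Their theorem needs at least two fields of unlimited amplitude whose Hamiltonians generate the whole Lie algebra. They also discuss two examples outside this setting. For a qubit driven by one real field, Smale's theorem on regular curves \cite{Smale} shows that the trajectory spaces still have loop space topology. If the field must be positive, then, as Montgomery observed (see \cite[Sec.~I]{DR}), Little's theorem \cite{Little} produces an extra component. What property of a control problem separates these two cases?

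We answer this question for all controllable right-invariant systems on compact simply connected groups, acting on any homogeneous state space, with free final time (Theorem \ref{thm:main}). The answer depends on the initial state. For unconstrained fields, the regular controls have loop space topology exactly when \emph{some average Hamiltonian holds the initial state still} (Proposition \ref{prop:average}). The reason is that a control can be deformed by shortening it as well as by lengthening it. An evolution that fixes the initial state can be accumulated at the start of a control until its propagator nearly recurs. Shortening this stored segment then acts as evolution backwards in time. When too few directions can be reversed in this way, short controls are trapped in components of their own.

Both alternatives occur for a single field. For an initial state that is stationary at an interior control value, the weak equivalence holds for all controls, singular or not (Theorem \ref{thm:stationary}). For generic gate problems with $N\geq3$, one unconstrained field and a target near the identity, the $N$ components found in \cite{DR} are replaced by infinitely many, distinguished by pulse area (Theorem \ref{thm:infinite} and Corollary \ref{cor:gates}).

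Boarotto and Lerario \cite{BL} extended the theorem of \cite{DR} to certain $L^{p}$ topologies, keeping the hypothesis that the control fields alone are bracket generating. Caponio, Masiello and Suhr \cite{CMS} treated half-space constraints whose boundary is bracket generating of step two. Those results concern general manifolds, and they rest on a local cross-section made of short controls, which need not exist here. Colonius, Kizil and San Martin \cite{CKS} organized the deformation classes of regular trajectories into an analogue of the universal cover. Saldanha and Z\"uhlke \cite{SZ} counted the components of spaces of closed spherical curves with constrained curvature, which correspond to a qubit. At fixed final time, Fan \emph{et al.}\ \cite{Fan} gave numerical evidence that the optimal controls form a connected set, while Beato, Patil and Bukov \cite{BPB} observed several components in a constrained problem. Our results concern free final time and do not settle the fixed-time conjecture of \cite{Fan}.

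Several of our tools are borrowed. The cone in the criterion is a Lie wedge \cite{HHL}, and its construction is modeled on the Lie saturate of Jurdjevic and Kupka \cite{JK}. Approximate lifting of homotopies is a notion of Coram and Duvall \cite{CD}. The idle pulse adapts the method of adding loops to a locally convex curve \cite{Little,SS}, and Appendix \ref{app:wait} is in the spirit of the return method and power series expansions \cite{Coron}.

Section \ref{sec:dyn} states and proves the criterion. Section \ref{sec:fibers} applies it to quantum systems and constructs the idle pulse. Section \ref{sec:levels} treats landscape level sets, and Section \ref{sec:conclusions} concludes. Two appendices supply the facts about regular controls.

\section{Dynamic Homotopy for an Arbitrary Control Set}
\label{sec:dyn}

Let $G$ be a compact, connected, simply connected Lie group, with an invariant inner product on its Lie algebra $\g$. Consider the system
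\begin{equation}
\dot U(t)=X(u(t))\,U(t),\qquad U(0)=\I,\qquad X(u)=A_{0}+\sum_{i=1}^{m}u_{i}A_{i},\qquad u(t)\in\CU,
\label{eq:system}
\end{equation}
where $A_{i}\in\g$ and $\CU$ is any subset of $\R^{m}$. Throughout the paper we assume that $X(\CU)$ generates $\g$. This is equivalent to controllability on $G$ \cite{JS,Jurdjevic}. In quantum control, $G=\SU(N)$ and $A_{j}=-iH_{j}$ with $H_{j}$ Hermitian and traceless.

The state manifold $\M$ is any homogeneous space of $G$ of positive dimension, such as $\SU(N)$, $\PU(N)$, or an orbit of density matrices. The stabilizer of $z\in\M$ has Lie algebra $\h_{z}$. We give $\M$ the quotient metric, so that $G$ acts by isometries and $d(gz,g'z)\leq d(g,g')$. For nearby points $z,z'$, the short geodesic between them is $t\mapsto e^{tY}z$, $0\leq t\leq1$, with $Y\perp\h_{z}$, and we put $h(z,z')=e^{Y}$. This map is continuous, and
\begin{equation}
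h(z,z')\,z=z',\qquad d\big(h(z,z'),\I\big)\leq d(z,z').
\end{equation}

The control space $\K$ consists of the pairs $C=(T,u)$ with $T\geq0$ and $u:[0,T]\to\CU$ integrable. As in \cite{DR}, its metric is $|T-T'|+\|u-u'\|_{L^{1}}$, with the functions extended by zero. We write $0$ for the control of duration zero, $C_{r}$ for the truncation of $C$ to $[0,rT]$, and $C\star C'$ for $C$ followed by $C'$. The final propagator is $U(C)$, so that $U(C\star C')=U(C')U(C)$.

Fix an initial state $x\in\M$. The endpoint map is $\EP(C)=U(C)x$. For $\A\subset\M$, let $P(x,\A)$ be the space of continuous paths in $\M$ from $x$ to a point of $\A$. Then $P(x,y)\simeq\Omega\M$ for each point $y$. The trajectory map $\tau:\EP^{-1}(\A)\to P(x,\A)$ is given by $\tau(C)(r)=\EP(C_{r})$. Truncation, concatenation and $\tau$ are continuous \cite{DR}.

Call $\lambda\in\g$ a \emph{multiplier} of $C$ if $\lambda(t)=\Ad(U(t))\lambda$ satisfies, for almost every $t\in[0,T]$,
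\begin{equation}
\langle\lambda(t),X(u(t))\rangle=0,\qquad\text{and}\qquad
\langle\lambda(t),A_{i}\rangle=0\ \ (1\leq i\leq m)\ \text{ if }u(t)\in\operatorname{int}\CU .
\label{eq:multiplier}
\end{equation}
The control is \emph{regular at $z$} if it has no nonzero multiplier orthogonal to $\h_{z}$, and \emph{fully regular} if it has no nonzero multiplier at all. Regularity means that variations of the field and of the time parametrization move the endpoint in every direction to first order. For open $\CU$, every control that is nonsingular in the usual sense is regular. Let $\Kreg$ be the set of controls regular at $x$.

Finally, let $\w_{x}$ be the smallest closed convex cone $\w\subset\g$ that contains $X(\CU)$ and obeys two rules:
\begin{itemize}
\item[(W1)] if $Y$ and $-Y$ belong to $\w$, then $\Ad(e^{Y})\w\subset\w$;
\item[(W2)] if $Y\in\w\cap\h_{x}$, then $-Y\in\w$.
\end{itemize}
Both rules pass to intersections, so $\w_{x}$ exists. By (W1), its edge $\w_{x}\cap(-\w_{x})$ is a Lie subalgebra.

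The cone can be found in finitely many steps. Start with $\edge_{0}=0$. Let $\w^{j}$ be the closed convex cone spanned by $\edge_{j}$ and the conjugates of $X(\CU)$ under the connected group with Lie algebra $\edge_{j}$. Let $\edge_{j+1}$ be the Lie algebra generated by $\w^{j}\cap(-\w^{j})$ and $\w^{j}\cap\h_{x}$. The $\edge_{j}$ increase, and $\w^{j}=\w_{x}$ as soon as $\edge_{j+1}=\edge_{j}$.

\begin{theorem}
\label{thm:main}
For a controllable system \eqref{eq:system} with free final time, the following are equivalent.
\begin{itemize}
\item[(a)] $\w_{x}=\g$.
\item[(b)] $\EP:\Kreg\to\M$ is a Serre fibration.
\item[(c)] For every $\A\subset\M$, the map $\tau:\EP^{-1}(\A)\cap\Kreg\to P(x,\A)$ is a weak homotopy equivalence.
\item[(d)] For every open $\A\subset\M$, the map $\tau:\EP^{-1}(\A)\to P(x,\A)$ is a weak homotopy equivalence.
\end{itemize}
If they fail, there are an open ball $B$ about $x$ and a nonempty open set of targets $y\in B$ with the following property. The fiber $\EP^{-1}(y)$ contains two fully regular controls whose trajectories are homotopic, but which lie in different components of $\EP^{-1}(B)$.
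\end{theorem}

In particular, when $\M$ is simply connected, connectedness of all the regular fibers already forces them to be weakly equivalent to $\Omega\M$.

\subsection{Lifting Homotopies}

We use the following facts, proved in Appendix \ref{app:regular}.

\begin{lemma}[Endpoint Corrections]
\label{lem:regular}
(i) A control is regular at $x$ if one of its segments is regular at the state where that segment begins. It is fully regular if one of its segments is.

(ii) There are piecewise constant, fully regular controls arbitrarily close to $0$.

(iii) Let $Z$ be compact and $C:Z\to\Kreg$ continuous. There are $\delta>0$ and a continuous family of controls $\sigma(p,z,y)$, defined for $p\in Z$, $d(z,x)<\delta$ and $d(y,\EP C(p))<\delta$, such that $\sigma(p,z,y)$ is regular at $z$, takes $z$ to $y$, and equals $C(p)$ when $(z,y)=(x,\EP C(p))$.
\end{lemma}

Applying (iii) with $\M=G$ to a single fully regular control $\omega$ gives a continuous family of fully regular controls $\omega[g]$, defined for $g$ near $\I$, with
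\begin{equation}
\omega[\I]=\omega,\qquad U(\omega[g])=g\,U(\omega).
\end{equation}

Say that a path $\gamma:[0,1]\to G$ with $\gamma(0)=\I$ is \emph{traceable} if, for every $\epsilon>0$, there is a path $Q:[-1,1]\to\K$ such that
\begin{equation}
Q(-1)=0,\qquad d\big(U(Q(s))x,x\big)\leq\epsilon\ \ (s\leq0),\qquad d\big(U(Q(s)),\gamma(s)\big)\leq\epsilon\ \ (s\geq0).
\end{equation}
The interval $[-1,0]$ is a preparation stage. During it the control may become very long, but the state hardly moves.

\begin{lemma}
\label{lem:trace}
If $Y\in\w_{x}$, then $s\mapsto e^{sY}$ is traceable.
\end{lemma}

\begin{proof}
Traceable paths are closed under uniform limits, and under composition with any continuous $\phi:[0,1]\to[0,1]$ satisfying $\phi(0)=0$. They are also closed under pointwise products. Indeed, $Q_{2}(s)\star Q_{1}(s)$ traces $\gamma_{1}\gamma_{2}$, because the metric on $G$ is bi-invariant and $d(gg'x,x)\leq d(gx,x)+d(g'x,x)$.

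Let $\w$ be the set of $Y$ for which $e^{sY}$ is traceable. By these closure properties and the Trotter formula, $\w$ is a closed convex cone. It contains $X(u)$ for $u\in\CU$: take $Q(s)=0$ for $s\leq0$, and the constant control $u$ of duration $s$ for $s\geq0$. It remains to check the two rules.

Suppose that $\pm Y,Y'\in\w$, and let $\phi(s)=\min(1,s/\eta)$. The path $e^{\phi(s)Y}e^{sY'}e^{-\phi(s)Y}$ is traceable, and it converges uniformly to $\exp(s\Ad(e^{Y})Y')$ as $\eta\to0$. This proves (W1).

Suppose that $Y\in\w\cap\h_{x}$. By compactness of $G$, there is $b\geq1$ with $d(e^{bY},\I)\leq\epsilon$. Let $Q$ trace $e^{sbY}$ within $\epsilon$. Since $e^{sbY}x=x$, the whole of $Q$ keeps the state within $\epsilon$ of $x$ and can serve as a preparation stage. Put
\begin{equation}
Q'(s)=Q(2s+1)\ \ (s\leq0),\qquad Q'(s)=Q(1-s/b)\ \ (s\geq0).
\end{equation}
For $s\geq0$, the propagator $U(Q'(s))$ is within $\epsilon$ of $e^{(b-s)Y}$, hence within $2\epsilon$ of $e^{-sY}$. This proves (W2).
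\end{proof}

\begin{lemma}[Approximate Lifting]
\label{lem:approx}
Assume $\w_{x}=\g$. Let $Z$ be compact, and let $C:Z\to\K$ and $y:Z\times[0,1]\to\M$ be continuous with $y(p,0)=\EP C(p)$. For every $\epsilon>0$ there is a continuous $Q:Z\times[0,1]\to\K$ with
\begin{equation}
Q(p,0)=0,\qquad d\big(\EP(Q(p,s)\star C(p)),\,y(p,s)\big)<\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
For large $n$, put $z_{i}=U(C(p))^{-1}y(p,is/n)$ and $g(p,s)=h(z_{n-1},z_{n})\cdots h(z_{0},z_{1})$. Then $z_{0}=x$ and $U(C(p))g(p,s)x=y(p,s)$. Each factor of $g$ is uniformly close to $\I$ and equals $\I$ at $s=0$. Express each factor in canonical coordinates of the second kind, and split each coordinate into its positive and negative parts. This gives
\begin{equation}
g(p,s)=e^{a_{J}(p,s)Y_{J}}\cdots e^{a_{1}(p,s)Y_{1}},
\end{equation}
with fixed $Y_{j}\in\g$ and continuous functions $a_{j}$ that take values in $[0,1]$ and vanish at $s=0$.

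By Lemma \ref{lem:trace}, choose $Q_{j}$ tracing $e^{sY_{j}}$ within $\epsilon/(2J)$. Define the continuous family
\begin{equation}
\hat Q(p,s)=\begin{cases}Q_{1}(s)\star\cdots\star Q_{J}(s),&-1\leq s\leq0,\\
Q_{1}(a_{1}(p,s))\star\cdots\star Q_{J}(a_{J}(p,s)),&0\leq s\leq1.\end{cases}
\end{equation}
The endpoint of $\hat Q(p,s)\star C(p)$ is within $\epsilon/2$ of $y(p,\max(s,0))$. Let $\phi$ map $[0,\eta]$ linearly onto $[-1,\eta]$, and let $\phi(s)=s$ for $s\geq\eta$. By uniform continuity of $y$, the family $Q(p,s)=\hat Q(p,\phi(s))$ works when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
Let $Z$ be a cube, and let $y:Z\times[0,1]\to\M$ be a homotopy with initial lift $C:Z\to\Kreg$. Take $\delta$ and $\sigma$ from Lemma \ref{lem:regular}(iii). Choose a fully regular $\omega$ so close to $0$ that $d(\EP(\omega_{r}),x)<\delta$ for all $r$. Choose $\eta\in(0,1)$ with $d(y(p,s),y(p,0))<\delta$ for $s\leq\eta$. On $[0,\eta]$, the controls
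\begin{equation}
\omega_{s/\eta}\star\sigma\big(p,\EP(\omega_{s/\eta}),y(p,s)\big)
\end{equation}
form a regular lift of $y$ starting at $C$. At $s=\eta$ they have the form $\omega\star C'(p)$.

On $[\eta,1]$, apply Lemma \ref{lem:approx} to $\omega\star C'(p)$ to obtain $Q(p,s)$ with $Q(p,\eta)=0$. The points
\begin{equation}
z=\EP(Q(p,s)\star\omega),\qquad z'=U(C'(p))^{-1}y(p,s)
\end{equation}
are within $\epsilon$ of each other and coincide at $s=\eta$. The control $\omega$ is already fixed, so we may take $\epsilon$ small enough that $\omega[h(z,z')]$ is defined. Then
\begin{equation}
Q(p,s)\star\omega[h(z,z')]\star C'(p)
\end{equation}
is regular, has endpoint exactly $y(p,s)$, and continues the lift.
\end{proof}

\subsection{Topology of the Fibers}

\begin{proof}[Proof of (b)$\Rightarrow$(c)$\Rightarrow$(d)]
Let $\omega$ be fully regular. The homotopies $C\mapsto C\star\omega_{r}$ and $C\mapsto C_{1-r}\star\omega$ stay in $\Kreg$, and together they contract it to a point. Under (b), $\tau:\Kreg\to P(x,\M)$ is therefore a map of Serre fibrations over $\M$ with contractible total spaces. Their long exact sequences show that $\tau$ is a weak equivalence on each fiber. Restricting both fibrations to $\A$ and comparing the sequences again gives (c).

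Now let $\A$ be open, and take a map of pairs $(D^{k},S^{k-1})\to(\EP^{-1}(\A),\EP^{-1}(\A)\cap\Kreg)$, with $k\geq0$. Its endpoints form a compact subset of $\A$. If $\omega$ is close enough to $0$, appending $\omega_{r}$ is a homotopy of pairs that ends in $\Kreg$. Hence the inclusion of the regular controls in $\EP^{-1}(\A)$ is a weak equivalence, and (d) follows from (c).
\end{proof}

\subsection{Trapped Controls}
\label{sec:trapped}

Suppose now that $\w_{x}\neq\g$. Let $\edge$ be the edge of $\w_{x}$, and let $L$ be the simply connected group with Lie algebra $\edge$. It acts on $\g$ and $\M$ through its homomorphism to $G$. Let $\Sigma$ be the quotient of $L$ by the identity component of the stabilizer of $x$, with base point $o$. The map $\iota:\Sigma\to\M$, $\iota(\kappa o)=\kappa x$, is an immersion. We give $\Sigma$ the pulled-back Riemannian metric, which is $L$-invariant, and write $d_{\Sigma}$ for its distance.

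Split $X=X^{\parallel}+X^{\perp}$ along $\g=\edge\oplus\edge^{\perp}$. For a control $C$, solve $\dot k=X(u)^{\parallel}k$ in $L$, starting at the identity, and put $k(C)=k(T)$. For $\kappa\in L$, define the continuous functions
\begin{equation}
\ell(C)=\int_{0}^{T}|X(u(t))^{\perp}|\,dt,\qquad q_{\kappa}(C)=\ell(C)+d_{\Sigma}\big(k(C)o,\kappa o\big).
\end{equation}
The interaction picture propagator $V=k^{-1}U$ satisfies
\begin{equation}
\dot V=w(t)V,\qquad w(t)=\Ad(k(t)^{-1})X(u(t))^{\perp}.
\label{eq:interaction}
\end{equation}
Thus $d(V(t),\I)\leq\ell(C)$, and $d(\EP(C),\kappa x)\leq q_{\kappa}(C)$. The next lemma rests on a reverse inequality.

\begin{lemma}[The Gap]
\label{lem:gap}
There are constants $0<\epsilon_{0}\leq r_{0}$ such that, for every $\kappa\in L$, the set
\begin{equation}
S_{\kappa}=\{C\in\K:\ d(\EP(C),\kappa x)<\epsilon_{0},\ q_{\kappa}(C)\leq r_{0}\}
\end{equation}
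is both open and closed in $\EP^{-1}(B_{\epsilon_{0}}(\kappa x))$.
\end{lemma}

\begin{proof}
The closed convex cone $\w^{\prime}=\w_{x}\cap\edge^{\perp}$ contains no line. By (W1) it contains the vectors $w(t)$ in \eqref{eq:interaction}. It meets $\edge+\h_{x}$ only at zero. To see this, suppose that $w=Y+Y'\in\w'$ with $Y\in\edge$ and $Y'\in\h_{x}$. Then $Y'=w-Y\in\w_{x}\cap\h_{x}\subset\edge$ by (W2), so $w\in\edge\cap\edge^{\perp}$.

The convex hull of the unit vectors of $\w'$ is therefore compact and disjoint from $\edge+\h_{x}$. Separation gives a linear functional $\mu$ that vanishes on $\edge+\h_{x}$ and satisfies $\mu(w)\geq|w|$ on $\w'$. Choose a smooth function $f$ on $\M$ with $f(x)=0$ and $df_{x}(Yx)=\mu(Y)$ for $Y\in\g$.

In what follows, constants are independent of $C$ and $\kappa$. Write $\ell=\ell(C)$ and $q=q_{\kappa}(C)$. By \eqref{eq:interaction}, $\frac{d}{dt}f(V(t)x)\geq(1-c\ell)|w(t)|$, so
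\begin{equation}
f(V(T)x)\geq\ell-c\ell^{2}.
\end{equation}
Put $\xi=k(C)^{-1}\kappa o\in\Sigma$ and $\varrho=d_{\Sigma}(\xi,o)$, so that $q=\ell+\varrho$. Put
\begin{equation}
\delta=d(\EP(C),\kappa x)=d(V(T)x,\iota\xi).
\end{equation}
The map $\iota$ is an isometric immersion, and $f\circ\iota$ has a critical point at $o$. For small $q$ we therefore have $\varrho\leq2d(\iota\xi,x)$ and $|f(\iota\xi)|\leq c\varrho^{2}$. Since $f$ is Lipschitz, it follows that
\begin{equation}
\varrho\leq2(\delta+\ell),\qquad \ell-c\ell^{2}\leq c\delta+c\varrho^{2}.
\end{equation}
Hence $q\leq c'(\delta+q^{2})$ for some $c'\geq1$. For a sufficiently small $r_{0}\leq1/(2c')$, the bound $q\leq r_{0}$ thus implies $q\leq2c'\delta$. Take $\epsilon_{0}=r_{0}/(2c')$. Where $\delta<\epsilon_{0}$, the closed condition $q\leq r_{0}$ is equivalent to the open condition $q<r_{0}$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
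Assume that (a) fails. Let $1$ be the identity of $L$, and put $B=B_{\epsilon_{0}}(x)$. Choose a fully regular $\omega$ with $q_{1}(\omega)<\epsilon_{0}$, so that $\omega\in S_{1}$. Since $X(\CU)$ generates $\g$, some $X(u)$ lies outside $\edge$. Applying this constant control for a long time and then steering back to $\I$ gives a control $C$ with $U(C)=\I$ and $\ell(C)>r_{0}$.

The controls $\omega$ and $\omega\star C$ are fully regular and have the same propagator. Their trajectories are homotopic, because $G$ is simply connected. Only the first lies in $S_{1}$, so they belong to different components of $\EP^{-1}(B)$. Replacing $\omega$ by $\omega[g]$, for $g$ near $\I$, gives an open set of targets. This proves the last assertion of the theorem and shows that (d) fails.
\end{proof}

\section{Fiber Topologies of Quantum Systems}
\label{sec:fibers}

\subsection{Average Hamiltonians}

Let $\kk$ be the Lie algebra generated by $A_{1},\dots,A_{m}$, and let $K$ be the closure of the corresponding connected subgroup of $G$. Let $\mathcal{C}$ be the convex hull of the orbit $\Ad(K)A_{0}$. The elements of $\mathcal{C}+\kk$ are the generators of the average Hamiltonians that strong, fast pulses can simulate \cite{VKL}.

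\begin{proposition}
\label{prop:average}
Let $\CU=\R^{m}$. Then $\w_{x}=\g$ if and only if $\mathcal{C}+\kk$ meets $\h_{x}$. Otherwise the edge of $\w_{x}$ is $\kk$.
\end{proposition}

\begin{proof}
As a closed cone, $\w_{x}$ contains $\pm A_{1},\dots,\pm A_{m}$. Its edge therefore contains $\kk$. By (W1), $\w_{x}$ is $K$-invariant and contains $\mathcal{C}$.

Suppose that $Y=Y_{0}+\sum_{j}p_{j}\Ad(k_{j})A_{0}$ lies in $\h_{x}$, with $Y_{0}\in\kk$, $k_{j}\in K$ and $p_{j}>0$. By (W2), $-Y\in\w_{x}$. Adding all terms of $Y$ but one gives $-p_{1}\Ad(k_{1})A_{0}\in\w_{x}$, whence $-A_{0}\in\w_{x}$. The edge then contains every $A_{i}$, so it equals $\g$.

If there is no such $Y$, the compact convex set $\mathcal{C}$ is disjoint from $\kk+\h_{x}$. Some linear functional then vanishes on $\kk+\h_{x}$ and is at least $1$ on $\mathcal{C}$. It follows that the convex cone $\kk+[0,\infty)\,\mathcal{C}$ is closed, has edge $\kk$, and meets $\h_{x}$ only within $\kk$. This cone is $K$-invariant, so it obeys both rules and equals $\w_{x}$.
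\end{proof}

The hypothesis $\kk=\g$ of \cite{DR} is the case in which the criterion holds trivially.

For gates, that is, for $\M=\SU(N)$ or $\PU(N)$, we have $\h_{x}=0$. Suppose that there is one unconstrained field, and let $D$ be the block diagonal part of $H_{0}$ with respect to the eigenspaces of $H_{1}$. Averaging over $K$ fixes $\kk=\R A_{1}$ and sends every point of $\mathcal{C}$ to $-iD\in\mathcal{C}$. The criterion therefore reads
\begin{equation}
D\in\R H_{1}.
\label{eq:scalar}
\end{equation}

For $N=2$, condition \eqref{eq:scalar} always holds. Moreover, every control with $T>0$ is fully regular. Indeed, \eqref{eq:multiplier} and its time derivative make $\lambda(t)$ orthogonal to $A_{0}$, $A_{1}$ and $[A_{0},A_{1}]$. Theorem \ref{thm:main} thus proves, for controls of positive duration, the control space form of Smale's theorem anticipated at the end of \cite[App.~E]{DR}.

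If instead $\CU=(0,\infty)$, then $\w_{x}$ for gates is the quadrant spanned by $A_{0}$ and $A_{1}$. The criterion fails, which accounts for Montgomery's example. It also fails for gates whenever $\CU$ is bounded and $A_{0}$ lies outside the span of $A_{1},\dots,A_{m}$, because the closed convex cone spanned by $X(\CU)$ then contains no line.

\subsection{Stationary Initial States}

When the initial state can be held exactly still by an interior control value, the restriction to regular controls can be removed. The following lemma is proved in Appendix \ref{app:wait}.

\begin{lemma}
\label{lem:wait}
Let $u_{*}\in\operatorname{int}\CU$. For some $T>0$, the constant control $(T,u_{*})$ is joined to a fully regular control by a path in $\K$ along which the final propagator is constant.
\end{lemma}

\begin{theorem}
\label{thm:stationary}
Let \eqref{eq:system} be controllable, and suppose that $X(u_{*})\in\h_{x}$ for some $u_{*}\in\operatorname{int}\CU$. Then $\tau:\EP^{-1}(\A)\to P(x,\A)$ is a weak homotopy equivalence for every $\A\subset\M$. In particular, every fiber $\EP^{-1}(y)$ is weakly equivalent to $\Omega\M$.

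For one unconstrained field the hypothesis is also necessary: if there is no such $u_{*}$, then $\tau$ is not a weak equivalence for $\A=\{x\}$.
\end{theorem}

\begin{proof}
By (W2), $-X(u_{*})\in\w_{x}$. Since $u_{*}$ is interior, it follows that $\pm A_{i}\in\w_{x}$ for $1\leq i\leq m$. The edge contains $X(\CU)$, so $\w_{x}=\g$.

Grow the constant control $u_{*}$ from duration zero, and then follow the path of Lemma \ref{lem:wait}. This gives a path $Q(s)$ from $0$ to a fully regular control, with $U(Q(s))x=x$ throughout. The homotopy $C\mapsto Q(s)\star C$ preserves $\EP^{-1}(\A)$, preserves its regular part, and ends in that part. The inclusion of the regular part is therefore a homotopy equivalence, and Theorem \ref{thm:main}(c) gives the first claim.

For the converse, let $\CU=\R$ and $A_{0}\notin\R A_{1}+\h_{x}$. Choose a smooth $f$ with $f(x)=0$, $df_{x}(A_{1}x)=0$ and $df_{x}(A_{0}x)=2$. Let $C\in\EP^{-1}(x)$ be close to $0$. Then $\theta(t)=\int_{0}^{t}u$ is uniformly small, and $V=e^{-\theta A_{1}}U$ satisfies $\dot V=(\Ad(e^{-\theta A_{1}})A_{0})V$. Consequently $f(V(T)x)\geq T$ and $d(V(T)x,x)\leq|A_{0}|T$.

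On the other hand, $V(T)x=e^{-\theta(T)A_{1}}x$ either equals $x$ or lies on a fixed short arc through $x$ tangent to $\ker df_{x}$. Hence $f(V(T)x)=O(T^{2})$, which forces $T=0$. So $0$ is isolated in $\EP^{-1}(x)$. Any other control with propagator $\I$ also has a null-homotopic trajectory, and $\tau$ is not injective on path components.
\end{proof}

\subsection{Infinitely Many Components}

\begin{theorem}
\label{thm:infinite}
Let \eqref{eq:system} be controllable with one unconstrained field. Suppose that $\w_{x}\neq\g$ and $A_{1}\notin\h_{x}$. There are $T_{0},\delta_{0}>0$ with the following property. If $\A\subset\M$ has diameter less than $\delta_{0}$ and contains the endpoint of a fully regular control of duration less than $T_{0}$, then $\EP^{-1}(\A)$ has infinitely many connected components that contain fully regular controls.
\end{theorem}

\begin{proof}
Shifting $u$ by a constant, we may assume that $A_{0}\perp A_{1}$. By Proposition \ref{prop:average}, the objects of Section \ref{sec:trapped} are
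\begin{equation}
L=\Sigma=\R,\qquad \kappa x=e^{\kappa A_{1}}x,\qquad k(C)=\int_{0}^{T}u\,dt,\qquad \ell(C)=|A_{0}|T,
\end{equation}
and $d_{\Sigma}$ is a positive multiple of the usual distance. Put $\delta_{0}=\epsilon_{0}/2$ and $T_{0}=\delta_{0}/|A_{0}|$. Let $\omega$ be a control as in the statement.

Choose $\theta_{j}\to\infty$ with $e^{\theta_{j}A_{1}}\to\I$. Space them so that the points $\kappa_{j}=k(\omega)+\theta_{j}$ are more than $2r_{0}$ apart in $\Sigma$. The sets $S_{\kappa_{j}}$ are then pairwise disjoint. Since
\begin{equation}
d(\EP(\omega),\kappa_{j}x)\leq\ell(\omega)+d(e^{\theta_{j}A_{1}},\I)<\delta_{0}
\end{equation}
for large $j$, we have $\A\subset B_{\epsilon_{0}}(\kappa_{j}x)$. By Lemma \ref{lem:gap}, $S_{\kappa_{j}}\cap\EP^{-1}(\A)$ is open and closed in $\EP^{-1}(\A)$.

Let $R_{j}$ be the constant pulse of duration $1/j$ and area $\theta_{j}$. By \eqref{eq:interaction}, $U(R_{j})$ is within $|A_{0}|/j$ of $e^{\theta_{j}A_{1}}$, so it tends to $\I$. The fully regular control $\omega[U(R_{j})^{-1}]\star R_{j}$ has propagator $U(\omega)$, and its value of $q_{\kappa_{j}}$ tends to $\ell(\omega)<r_{0}$. It therefore lies in $S_{\kappa_{j}}\cap\EP^{-1}(\A)$ for all large $j$.
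\end{proof}

By Lemma \ref{lem:regular}, the theorem applies to the fibers over a nonempty open set of targets.

\subsection{A Universal Idle Pulse}

Even when the criterion fails, the fibers carry all the homotopy of the loop space, and one fixed pulse removes the excess.

\begin{theorem}
\label{thm:idle}
Every controllable system \eqref{eq:system} has a control $\Theta$ with $U(\Theta)=\I$ such that the following hold for every $\M$, all $x,y\in\M$, and every compact space $Z$.
\begin{itemize}
\item[(i)] Every map $Z\to P(x,y)$ is homotopic to $\tau\circ F$ for some map $F:Z\to\EP^{-1}(y)$.
\item[(ii)] For maps $F,F':Z\to\EP^{-1}(y)$, the maps $F\star\Theta$ and $F'\star\Theta$ are homotopic within $\EP^{-1}(y)$ if and only if $\tau\circ F$ and $\tau\circ F'$ are homotopic.
\end{itemize}
\end{theorem}

\begin{proof}
Extend a fully regular control to a control $\omega$ with $U(\omega)=\I$. For $\gamma$ in a compact family of paths in $\M$, and for all large $n$, define
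\begin{equation}
\Lambda_{n}(\gamma)=\omega[h(z_{0},z_{1})]\star\cdots\star\omega[h(z_{n-1},z_{n})],\qquad z_{i}=\gamma(i/n).
\end{equation}
This control takes $\gamma(0)$ to $\gamma(1)$ and depends continuously on $\gamma$. For constant $\gamma$ it is the $n$-fold concatenation $\omega^{n}$, whose trajectory in $G$ is a contractible loop.

For (i), let $\gamma\in P(x,y)$ and $\gamma^{s}(t)=\gamma(st)$. Follow $\tau\Lambda_{n}(\gamma^{s})$ by the restriction of $\gamma$ to $[s,1]$. As $s$ varies, this deforms $\tau(\omega^{n})$ followed by $\gamma$ into $\tau\Lambda_{n}(\gamma)$, continuously in $\gamma$. Contracting $\tau(\omega^{n})$ proves (i).

For (ii), suppose that $\tau F\simeq\tau F'$. Let $C(p,r)$, $0\leq r\leq1$, first truncate $F(p)$ down to $0$ and then grow $F'(p)$. Its endpoint runs backwards along $\tau F(p)$ and then forwards along $\tau F'(p)$. This family of loops based at $y$ can be contracted. So there is a continuous family of paths $\gamma_{p,r}$ from $\EP C(p,r)$ to $y$ that are constant for $r=0,1$. For every large $n$, the controls $C(p,r)\star\Lambda_{n}(\gamma_{p,r})$ give a homotopy in $\EP^{-1}(y)$ from $F\star\omega^{n}$ to $F'\star\omega^{n}$.

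It remains to make $n$ independent of the data. Apply the preceding paragraph once with $\M=G$, $x=y=\I$, $Z$ a point, $F=0$ and $F'=\omega$. For some $n_{0}$, it joins $\omega^{n_{0}}$ to $\omega^{n_{0}+1}$ through controls with propagator $\I$. Appending copies of $\omega$ joins $\omega^{n_{0}}$ in the same way to $\omega^{n}$ for every $n\geq n_{0}$. Thus $\Theta=\omega^{n_{0}}$ works. The converse in (ii) holds because the trajectory of $\Theta$ is contractible in $G$.
\end{proof}

\section{Connectedness of Landscape Level Sets}
\label{sec:levels}

We now return to the two families of landscapes considered in \cite{DR}.

\subsection{Observables}

\begin{corollary}
\label{cor:observable}
Let the system be controllable on $\SU(N)$, with $0\in\operatorname{int}\CU$ and free final time. If $[H_{0},\rho_{0}]=0$, then for every Hermitian $\mathcal{O}$, every nonempty level set in $\K$ of $\Tr(U(C)\rho_{0}U(C)^{\dag}\mathcal{O})$ is path connected.
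\end{corollary}

\begin{proof}
If $\rho_{0}$ is a multiple of the identity, the only nonempty level set is the contractible space $\K$. Otherwise the orbit $\M$ of $\rho_{0}$ is a simply connected flag manifold of positive dimension. Each level set $\A$ of $\Tr(\rho\mathcal{O})$ in $\M$ is connected \cite{Atiyah} (see \cite[Sec.~IV]{DR}). Being real algebraic, it is path connected. Hence $P(\rho_{0},\A)$ is path connected, and Theorem \ref{thm:stationary} applies.
\end{proof}

There is also a consequence at fixed duration. Join two controls by a path in a level set, and let $T'$ exceed all durations along the path. Precede each control on the path by a field-free interval that brings its duration to $T'$. The two delayed controls are then joined within the level set by controls of duration exactly $T'$. Here $T'$ may depend on the pair.

\subsection{Gates}

\begin{corollary}
\label{cor:gates}
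Let the system be controllable on $\SU(N)$, with one unconstrained field and free final time. Suppose that $N-1$ of the eigenvalues of $H_{1}$ are rationally independent and that \eqref{eq:scalar} fails. For $N\geq3$, almost every pair $(H_{0},H_{1})$ has these properties. Let $\mathbb{T}$ be the torus of gates that are diagonal in the eigenbasis of $H_{1}$. Then, for every $W$ in some neighborhood of $\mathbb{T}$:
\begin{itemize}
\item[(i)] the controls with $U(C)=W$ form infinitely many connected components;
\item[(ii)] the maximal level set in $\K$ of $|\Tr(W^{\dag}U(C))|^{2}$, and every level set sufficiently close below it, has infinitely many connected components.
\end{itemize}
\end{corollary}

\begin{proof}
The uncontrollable pairs form a proper algebraic subset. Rational dependence has measure zero. For $H_{1}$ with simple spectrum, \eqref{eq:scalar} imposes $N-2$ independent linear conditions on $H_{0}$. This proves the assertion about almost every pair.

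Theorem \ref{thm:infinite} applies to both $\M=\SU(N)$ and $\M=\PU(N)$, and we take the smaller of the two values of $T_{0}$. The propagators of fully regular controls of duration less than $T_{0}$ form an open set. It suffices to show that this set contains $\mathbb{T}$. Part (i) then follows directly. Part (ii) follows because the level sets of the fidelity in $\PU(N)$ shrink to the class of $W$ as the level approaches its maximum.

We use time reversal by group averaging \cite{WRJB}. Let $\mathcal{R}_{t}$ be the set of limits of propagators of controls whose durations have upper limit at most $t$. These sets are closed, and $\mathcal{R}_{t}\mathcal{R}_{t'}\subset\mathcal{R}_{t+t'}$. Short strong pulses give $e^{\theta A_{1}}\in\mathcal{R}_{0}$ for all $\theta$, so $\mathbb{T}\subset\mathcal{R}_{0}$ by Kronecker's theorem. Let $g\in\mathbb{T}$ be a scalar multiple of $\mathrm{diag}(1,\zeta,\dots,\zeta^{N-1})$, where $\zeta=e^{2\pi i/N}$. Then $\sum_{j=0}^{N-1}\Ad(g^{j})A_{0}=-iND$, so
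\begin{equation}
-X(u)=(iND-uA_{1})+\sum_{j=1}^{N-1}\Ad(g^{j})A_{0}.
\end{equation}
The first term lies in the Lie algebra of $\mathbb{T}$. The Trotter formula therefore gives $e^{-tX(u)}\in\mathcal{R}_{(N-1)t}$ for $t\geq0$.

Take a piecewise constant, fully regular $\omega$ of duration $t<T_{0}/N$, and let $W\in\mathbb{T}$. Then $WU(\omega)^{-1}\in\mathcal{R}_{(N-1)t}$. Let $R_{n}$ be controls realizing this limit, so that $g_{n}=U(R_{n})^{-1}WU(\omega)^{-1}\to\I$. For large $n$, the control $\omega[g_{n}]\star R_{n}$ is fully regular, has propagator $W$, and has duration less than $T_{0}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For a controllable quantum system with free final time, the cone $\w_{x}$ decides whether the trajectory map identifies the regular fibers with the loop space up to weak equivalence. The two landscape results of \cite{DR} respond differently when only one field is available. Connectedness of the level sets of an observable persists for every controllable system started in a stationary state of the drift, provided that zero is an interior value of the field. The count of $N$ components for gates fails for almost every system with $N\geq3$, at least for targets near the diagonal torus of the control Hamiltonian. The additional components contain regular controls and survive a small tolerance in the target. However, they merge into the expected classes once a fixed idle pulse is appended.

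We have not determined the full homotopy type of the fibers when the criterion fails. For several fields or constrained fields, we have also not characterized exactly when singular controls can be included in every fiber; Theorem \ref{thm:stationary} gives only a sufficient condition there.

\appendix

\section{Correcting the Endpoint of a Regular Control}
\label{app:regular}

Here we prove Lemma \ref{lem:regular}.

(i) Let $\lambda\neq0$ be a multiplier of $C$. Then $\lambda(t_{1})$ is a nonzero multiplier of any segment beginning at time $t_{1}$. If $\lambda\perp\h_{x}$, then $\lambda(t_{1})\perp\h_{U(t_{1})x}$. Both claims follow.

(ii) Since $X(\CU)$ generates $\g$, the accessibility theorem \cite[Ch.~3]{Jurdjevic} provides $u^{1},\dots,u^{d}\in\CU$ such that
\begin{equation}
(t_{1},\dots,t_{d})\mapsto e^{t_{d}X(u^{d})}\cdots e^{t_{1}X(u^{1})}
\end{equation}
has surjective differential somewhere. By analyticity, this happens at arbitrarily small positive times. A multiplier of the corresponding control is orthogonal to the vectors $\Ad(U(t)^{-1})X(u(t))$. These are the left translates to $\I$ of the partial derivatives, so the multiplier is zero.

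(iii) Put $\chi(u)=\min\{1,\operatorname{dist}(u,\R^{m}\setminus\CU)\}$, with $\chi=1$ if $\CU=\R^{m}$. This function is Lipschitz and is positive exactly on $\operatorname{int}\CU$. Let $C$ have positive duration, and cut it into $2^{n}$ pieces of equal duration. On the $k$th piece, replace $u$ by $u+\chi(u)b_{k}$ and stretch time by the factor $1+a_{k}$, where $a_{k}\in\R$, $b_{k}\in\R^{m}$ and $|a_{k}|,|b_{k}|<1$. The result $C^{a,b}$ lies in $\K$ and is continuous in $(C,a,b)$. Its propagator is the value at time $T$ of the solution of
\begin{equation}
\dot U=(1+a(t))\,X\big(u(t)+\chi(u(t))b(t)\big)\,U,
\end{equation}
where $a(t)$ and $b(t)$ are the associated step functions. Hence $U(C^{a,b})$ is smooth in $(a,b)$, with derivatives that are jointly continuous in $(C,a,b)$. Its differential at $(a,b)=0$, left translated to $\I$, is
\begin{equation}
(a,b)\mapsto\int_{0}^{T}\Ad(U(t)^{-1})\Big(a(t)X(u(t))+\chi(u(t))\sum_{i}b^{i}(t)A_{i}\Big)dt .
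\end{equation}
The orthogonal complements of the images decrease with $n$, and so they stabilize. Their intersection is the space of multipliers, because an integrable function with zero integral over every dyadic subinterval vanishes almost everywhere.

Thus $C$ is regular at $z$ exactly when $(a,b)\mapsto U(C^{a,b})z$ is a submersion at zero for some $n$, and then for all larger $n$. In particular, regularity is an open condition on $(C,z)$, and a single $n$ serves for the compact family $C(p)$.

Let $\Pi(p)$ be the right inverse of least norm of the differential at $(C(p),x)$. It is continuous in $p$. Apply the implicit function theorem with parameters to
\begin{equation}
U\big(C(p)^{\Pi(p)v}\big)z=y,\qquad v\in T_{\EP C(p)}\M .
\end{equation}
By compactness of $Z$, there is a uniform $\delta>0$ for which this equation has a unique small solution $v(p,z,y)$. The solution is continuous and vanishes at $(z,y)=(x,\EP C(p))$. Set $\sigma=C(p)^{\Pi(p)v}$, and decrease $\delta$ so that $\sigma$ is regular at $z$. \qed

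\section{Regular Controls Near a Constant Control}
\label{app:wait}

Here we prove Lemma \ref{lem:wait}. The idea is to solve the problem first for Taylor polynomials in the pulse amplitude. There the control values are unconstrained, and recurrence removes the restriction that pulses occur in a given order.

Write $X_{*}=X(u_{*})$, $u=u_{*}+v$ and $V(t)=e^{-tX_{*}}U(t)$. Then
\begin{equation}
\dot V=\sum_{i=1}^{m}v_{i}(t)A_{i}(t)\,V,\qquad A_{i}(t)=\Ad(e^{-tX_{*}})A_{i}.
\label{eq:rotating}
\end{equation}
The Lie algebra $\mathfrak{i}$ generated by all the $A_{i}(t)$ is normalized by $X_{*}$. Hence $\mathfrak{i}+\R X_{*}$ is a subalgebra containing $X(\CU)$, and it equals $\g$. Since $\g$ is semisimple, $\g=[\g,\g]\subset\mathfrak{i}$. Choose $\nu$ so that the brackets of length at most $\nu$ in the $A_{i}(t)$ span $\g$.

The $\nu$-jets at $s=0$ of smooth curves through $\I$ in $G$ form a simply connected nilpotent Lie group under pointwise multiplication. Its Lie algebra is $s\g[s]/(s^{\nu+1})$. Let $\mathfrak{n}$ be the subalgebra generated by the elements $s^{j}A_{i}(t)$, $1\leq j\leq\nu$, and let $\mathcal{N}=\exp\mathfrak{n}$, a closed subgroup. In a bracket of length at most $\nu$, the exponents $j$ can be chosen to sum to $\nu$. Hence $s^{\nu}\g\subset\mathfrak{n}$.

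By the accessibility theorem in $\mathcal{N}$, there are generators $\beta_{k}=s^{j_{k}}A_{i_{k}}(t_{k})$ such that
\begin{equation}
\Psi:\R^{n}\to\mathcal{N},\qquad\Psi(c)=e^{c_{n}\beta_{n}}\cdots e^{c_{1}\beta_{1}},
\end{equation}
is a submersion at some point $c^{*}$. Appending the inverse factors, we may assume that $\Psi(c^{*})$ is the identity. Every map into $\mathcal{N}$ that is sufficiently $C^{1}$-close to $\Psi$ near $c^{*}$ also takes the identity value at a point where it is a submersion.

The group $e^{tX_{*}}$ returns arbitrarily close to $\I$ at arbitrarily large times. We may therefore arrange that $0<t_{1}<\cdots<t_{n}$ while changing the $\beta_{k}$ as little as we wish. Put $T=t_{n}+1$. For small $\eta>0$, let $v^{s,c}$ have $i_{k}$th component $s^{j_{k}}c_{k}/\eta$ on $[t_{k},t_{k}+\eta]$, for each $k$, and let it vanish otherwise. Denote the solution of \eqref{eq:rotating} at time $T$ by $V(s,c)$.

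The $\nu$-jet in $s$ of the solution obeys the same equation in the jet group, with coefficients in $\mathfrak{n}$. So the jet of $V(\cdot,c)$ is an element $\Psi_{\eta}(c)$ of $\mathcal{N}$. Rescaling each pulse to unit duration shows that $\Psi_{\eta}\to\Psi$ locally in $C^{1}$ as $\eta\to0$. Fix $\eta$ so small that $\Psi_{\eta}$ is a submersion at some preimage of the identity. A local section then gives a smooth function $c(Y)$, defined for $Y\in\g$ near zero, with $\Psi_{\eta}(c(Y))=\exp(s^{\nu}Y)$. In other words,
\begin{equation}
\log V(s,c(Y))=s^{\nu}\Phi(s,Y),\qquad\Phi\text{ smooth},\qquad\Phi(0,Y)=Y .
\end{equation}

By the implicit function theorem, there is a smooth curve $Y(s)$, defined for small $s$, along which $\Phi=0$ and $\partial_{Y}\Phi$ is invertible. The controls $u_{*}+v^{s,c(Y(s))}$ depend continuously on $s$, equal $u_{*}$ at $s=0$, and all have propagator $e^{TX_{*}}$. For small $s$ they take values in $\operatorname{int}\CU$. A multiplier of such a control is therefore orthogonal to every first-order change $U(T)^{-1}\delta U(T)$ produced by varying the field. For $s>0$, the variations of $Y$ already produce all of $\g$. These controls are thus fully regular. \qed

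\end{document}
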